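\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Optimal Two-Stage Semiquantitative Group Testing\\ with Saturation at Low Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-stage group testing with noiseless tests that count infected samples up to a saturation level $m$. Each of $n$ individuals is infected independently with probability $p$, and a pool may contain several samples from one individual. An infected individual is, with probability $h$, a heavy hitter who saturates every pool. Both $p$ and $h$ are known. We first show that, as $n\to\infty$ and then $p\to0$, the optimal expected number of tests for vanishing error probability is $(c(m,h)+o(1))\,np\ln(1/p)$, where $c(m,h)$ is the value of an explicit finite-dimensional optimization problem. We then examine this constant. Without heavy hitters, two stages attain the entropy bound if and only if the tests have exactly three outcomes, and for large $m$ the constant exceeds the entropy value $1/\ln(m+1)$ by $(3.08\ldots+o(1))/m^2$. With heavy hitters, no number of levels brings it below $h/\ln^22$, which is also its limit. Finally, we show that with three outcomes and no heavy hitters the entropy bound is attained in two stages even with zero error.
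\end{abstract}

\begin{IEEEkeywords}
Semiquantitative Group Testing, Two-Stage Testing, Heavy Hitters.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} laboratory that screens a large population pays for every test, and it loses hours with every stage of testing. \textbf{Group testing (GT)} reduces the number of tests by pooling samples~\cite{Dor43,AJS19}. When a constant fraction of the population is infected, one stage of binary tests cannot improve on individual testing if the error probability is to vanish~\cite{Ald19}. This makes two-stage schemes the first case of real interest.

A PCR test reports more than a binary answer. \textbf{Semiquantitative group testing (SQGT)} models the additional information as a quantized count of the infected samples in the pool~\cite{EM14}. Gabrys \emph{et al.}~\cite{ACDC} proposed two-stage SQGT schemes for independent infections, based on tests with three outcomes. They also analyzed \emph{heavy hitters}, whose viral load is high enough to mask everybody else in a pool. Their work leads to three questions.
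\begin{enumerate}
\item \textbf{The limit of two stages.} For binary tests, M\'ezard and Toninelli~\cite{MT11} proved that the best zero-error two-stage scheme exceeds the entropy bound by a factor $1/\ln2$ at low prevalence. What is the optimum for semiquantitative tests?
\item \textbf{The value of more levels.} How much is saved by tests with more than three outcomes? This is the noiseless case of the first open problem in~\cite{ACDC}.
\item \textbf{The cost of heavy hitters.} How much of the saving survives when some individuals saturate their pools?
\end{enumerate}

We answer all three, to leading order, for noiseless tests with outcomes $0,1,\ldots,m-1$ and ``at least $m$''. As in the worst-case schemes of~\cite{ACDC}, a pool may contain several samples from one individual. The prevalence $p$ and the fraction $h$ of heavy hitters among the infected are known. We let the population size $n$ tend to infinity first, and then let $p$ tend to zero.

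For \textbf{vanishing error probability}, the optimal expected number of tests per individual is
$$(c(m,h)+o(1))\,p\ln(1/p),$$
with a constant that is given for every $m$ and $h$ by one formula (Theorem~\ref{th:main}). The lower bound applies to all two-stage schemes, with no regularity assumption on the pools of either stage. The entropy bound, which holds for any number of stages, corresponds to the constant $1/\ln(m+1)$. Without heavy hitters the formula gives
$$c(1,0)=\frac1{\ln^22},\qquad c(2,0)=\frac1{\ln3},\qquad c(m,0)>\frac1{\ln(m+1)}\quad\text{for all }m\ge3.$$
Thus a third outcome lowers the constant from $2.08$ to $0.91$ and removes the two-stage penalty entirely. A fourth outcome brings a penalty back. For large $m$ it equals $(3.08\ldots+o(1))/m^2$ (Theorem~\ref{th:levels}). Heavy hitters change the picture: for $h>0$ the constant tends to $h/\ln^22$, and not to zero, as $m$ grows (Theorem~\ref{th:heavy}).

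For \textbf{zero error} and $h=0$, two stages still attain the entropy bound exactly when $m=2$, and the penalty for large $m$ is still of order $m^{-2}$ (Theorem~\ref{th:zero}). For $m=2$, pools with at most one sample per individual already achieve the constant $0.913$.

These results describe fundamental limits. Our designs are random, our decoders use exhaustive search, and we make no claim about performance at a particular value of $p$.

Section~\ref{sec:basics} describes the model and earlier work. Section~\ref{sec:lower} states the formula and proves the lower bound, and Section~\ref{sec:upper} gives the matching scheme. Section~\ref{sec:eval} evaluates the formula, Section~\ref{sec:zero} treats zero error, and Section~\ref{sec:concl} lists open problems.

\section{Basics of two-stage testing}\label{sec:basics}

\subsection{The saturation model}

Fix an integer $m\ge1$ and $h\in[0,1]$. Logarithms and entropies are in base $e$, and we write
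$$q=m+1,\qquad L=\ln(1/p),\qquad d=pn,\qquad x^+=\max(x,0).$$
Each individual in $[n]=\{1,\ldots,n\}$ is independently \emph{healthy} with probability $1-p$, \emph{light} with probability $(1-h)p$, and \emph{heavy} with probability $hp$. The light and heavy individuals form the sets $\cD$ and $\cH$. The goal is to find the infected set $\cD\cup\cH$.

A test takes $a_i\in\{0,1,2,\ldots\}$ samples from each individual $i$. We call $a_i$ the \emph{multiplicity} of $i$, and we call $i$ a member of the test if $a_i>0$. The outcome is $m$ if some member is heavy, and otherwise it is
$$\min\Big(m,\sum_{i\in\cD}a_i\Big).$$
A test with outcome $m$ is \emph{saturated}. A multiplicity above $m$ has the same effect as $m$, and any $m$ infected members saturate a test. The case $m=1$ is classical GT, and $m=2$ gives the variable viral load model of~\cite[Sec.~IV-B]{ACDC}.

A two-stage scheme performs $T_1$ fixed tests, then $T_2$ tests that are determined by the first outcomes, and then outputs a set. It errs if this set is not $\cD\cup\cH$. Let $R(p)$ be the infimum of $\limsup_{n\to\infty}\E[T_1+T_2]/n$ over all sequences of schemes whose error probability tends to zero. Let $R_0(p)\ge R(p)$ be the same infimum over schemes that never err. Since a test has $q$ outcomes, Fano's inequality gives the \emph{entropy bound} $R(p)\ge pL/\ln q$.

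\subsection{Two-stage binary GT}

For $m=1$, Berger and Levenshtein~\cite{BL02} showed that $R_0(p)$ has order $pL$, and M\'ezard and Toninelli~\cite{MT11} proved that $R_0(p)=(1+o(1))pL/\ln^22$. Aldridge~\cite{Ald20} gave nearly matching bounds at fixed $p$ for schemes that confirm every infection by an individual test. In the different regime $d=n^{\theta}$ with $\theta<1$, two stages attain the counting bound if a vanishing error probability is allowed~\cite{Sca19}.

With binary tests and zero error, one may assume that the second stage consists of individual tests. This reduction fails for $m\ge2$. A pool with outcome $1$ is known to contain exactly one infected individual, who can then be located by logarithmically many parallel tests. Both stages can therefore carry a constant share of the information.

\subsection{SQGT and threshold GT}

The basic three-outcome scheme of~\cite{ACDC} uses this observation and costs $\Theta(p^{2/3})$ tests per individual when $h=0$. That paper also shows that one stage requires $\Omega(n/m)$ tests. Nambiar \emph{et al.}~\cite{Nam23} evaluated related two-stage schemes on PCR data. For the worst case with at most $d$ infections, Cheraghchi, Gabrys and Milenkovic~\cite{CGM21} gave a two-stage scheme with $O(d\ln(n/d)\ln\ln m/\ln m)$ tests. To our knowledge, the best earlier bounds on the leading constant of $R(p)$ for $h=0$ and $m\ge2$ were therefore $1/\ln q$ from below and $\min\{1/\ln^22,\,O(\ln\ln m/\ln m)\}$ from above. Sharp constants were recently found for one-stage threshold GT in the sublinear regime, within the class of constant-column designs~\cite{HMR26}.

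\section{The optimal number of tests}\label{sec:lower}

\subsection{Information and exposure}

A \emph{profile} is a vector $\lambda=(\lambda_1,\ldots,\lambda_m)\in[0,\infty)^m$. It describes a large pool that contains, on average, $\lambda_w$ infected individuals of multiplicity $w$. Let $|\lambda|=\sum_w\lambda_w$, and let
$$S_\alpha=\sum_{w=1}^m w\cdot\Poi(\alpha\lambda_w)$$
with independent Poisson variables. Define
\begin{align*}
\pi(\lambda)&=1-e^{-h|\lambda|}\Pr[S_{1-h}<m],\\
F(\lambda)&=e^{-h|\lambda|}\,H\big(\min(S_{1-h},m)\big),\\
G(\lambda)&=|\lambda|\ln\big(1/\pi(\lambda)\big),\qquad G(0)=0.
\end{align*}
Here $\pi$ is the probability of saturation. The \emph{information} $F\in[0,\ln q]$ is the entropy of the outcome when the heavy hitters are known. The \emph{exposure} $G$ measures how quickly such pools reduce the number of individuals who appear only in saturated tests.

Since $m$ infected members saturate a test,
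\begin{equation}\label{eq:pi}
\pi(\lambda)\ge\Pr[\Poi(|\lambda|)\ge m].
\end{equation}
Hence $F$ and $G$ are continuous, and they vanish both at $\lambda=0$ and as $|\lambda|\to\infty$. The convex hull $\cK\subset\mathbb R^2$ of the points $(F(\lambda),G(\lambda))$ is therefore compact.

\begin{theorem}\label{th:main}
For every fixed $m\ge1$ and $h\in[0,1]$, we have $R(p)=(c(m,h)+o(1))\,p\ln(1/p)$ as $p\to0$, where
\begin{equation}\label{eq:c}
c(m,h)=\min_{(F,G)\in\cK,\ G>0}\left\{\frac1G+\frac1{\ln q}\Big(1-h-\frac FG\Big)^+\right\}.
\end{equation}
\end{theorem}

The minimum exists because the objective tends to infinity as $G\to0$. In units of $dL$, the formula reads as follows. The first stage needs $1/G$ tests to place almost everybody in an unsaturated pool. These tests supply $F/G$ of the $1-h$ units of information about $\cD$, and the second stage collects the rest at the full rate $\ln q$.

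\subsection{Lower bound}

We begin with a one-stage bound. Its proof is Aldridge's argument~\cite{Ald19}, as adapted to saturation in~\cite[Thm.~1]{ACDC}. We use the FKG inequality~\cite{FKG71} in the following form: increasing events of independent, totally ordered variables are positively correlated. The statuses are ordered as healthy, light, heavy.

\begin{lemma}\label{lem:one}
For every $\rho\in(0,1)$ there is $\eps(m,\rho)>0$ with the following property. Suppose that $u\ge1$ individuals have independent statuses, each infected with probability $\rho$, and that all other statuses are fixed. Then any nonadaptive scheme with at most $u/(2m)$ tests errs with probability at least $\eps(m,\rho)$.
\end{lemma}
\begin{IEEEproof}
Let the size of a test be its number of members among the $u$ individuals. At least $u/2$ of them belong to no test of size at most $m$. Call such an individual $i$ \emph{disguised} if each of its tests has at least $m$ other infected members. The number
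$$b=\sup_{s>m}\ s\ln\frac1{\Pr[\Bin(s-1,\rho)\ge m]}$$
is finite. By the FKG inequality, the sum of $-\ln\Pr[i\text{ is disguised}]$ over these individuals is at most $bu/(2m)$. Some $i$ is therefore disguised with probability at least $e^{-b}$. This event is independent of the status of $i$, and when it occurs no outcome depends on that status. The error probability is at least $\min(\rho,1-\rho)e^{-b}$.
\end{IEEEproof}

We apply this lemma to the individuals about whom the first stage reveals nothing. To keep their statuses independent, we generate the infections in two waves. Each individual is infected \emph{early} with probability $p'=p-p^2$. Each remaining individual is infected \emph{late} with probability $\rho=p^2/(1-p')$. Every infected individual is heavy with probability $h$. This produces the original distribution.

\begin{lemma}\label{lem:single}
There is a function $\eta(p)\to0$ with the following property. Consider a test with outcome $Y$ that has $s$ members, $n_w$ of them of multiplicity $w\in[m]$, and let $\lambda=(pn_1,\ldots,pn_m)$. Then
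\begin{equation}\label{eq:sa}
H(Y\mid\cH)\le F(\lambda)+\eta(p).
\end{equation}
If $s>m$, and $\pi_i$ is the probability that the early infected members other than $i$ saturate the test, then
\begin{equation}\label{eq:sb}
p\sum_{\text{members }i}\ln(1/\pi_i)\le G(\lambda)+\eta(p).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Otherwise, there is a sequence of tests with $p\to0$ along which one of the left sides exceeds $F(\lambda)$, respectively $G(\lambda)$, by a fixed positive amount. We may assume that $\lambda\to\lambda^*$ or that $|\lambda|\to\infty$.

Suppose that $\lambda\to\lambda^*$. The numbers of light and heavy members of each multiplicity converge to independent Poisson variables. The limit is unchanged if one member is removed or if $p$ is replaced by $p'$. The left side of~\eqref{eq:sa} equals $\Pr[\text{no heavy member}]\cdot H(Y\mid\text{no heavy member})$, so it tends to $F(\lambda^*)$. If $\lambda^*\ne0$, the left side of~\eqref{eq:sb} tends to $G(\lambda^*)$. If $\lambda^*=0$, it tends to zero, because eventually
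$$\pi_i\ge\binom{s-1}m(p')^m(1-p')^s\ge\frac12\Big(\frac{|\lambda|}{4m}\Big)^m.$$

Suppose that $|\lambda|\to\infty$. Then eventually $1-\pi_i\le\Pr[\Bin(s-1,p')<m]\le e^{-|\lambda|/4}$, and $\Pr[Y=m]\to1$. Both left sides tend to zero. Each case gives a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:main}]
Consider a sequence of schemes with error probability $P_e\to0$. In this proof, $o(1)$ denotes a quantity that, for all large $n$, is bounded by a function of $p$ that tends to zero. Write $T_1=t\,dL$ and $\E T_2=t'dL$. We may assume that $t+t'\le c(m,h)+1$. Let $(F,G)\in\cK$ be the average of $(F(\lambda),G(\lambda))$ over the first-stage tests, with $\lambda$ as in Lemma~\ref{lem:single}. If $T_1=0$, take $(0,0)$.

\emph{Exposure.} Call an individual \emph{hidden} if it is not infected early and each of its first-stage tests is saturated by the early infections alone. Let $U$ be the set of hidden individuals. Condition on the early infections and their types, and on all statuses outside $U$. This determines $U$ and the first-stage outcomes, and hence the second-stage tests. The members of $U$ remain independent, each infected with probability $\rho$. By Lemma~\ref{lem:one}, the event that $U\ne\emptyset$ and $T_2\le|U|/(2m)$ has probability at most $P_e/\eps(m,\rho)$, which tends to zero as $n\to\infty$. Therefore
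\begin{equation}\label{eq:Uup}
\E|U|\le2m\,\E T_2+nP_e/\eps(m,\rho)\le n\,e^{-(1-o(1))L}.
\end{equation}

We bound $\E|U|$ from below as in~\cite{MT11,Ald20}. Let $V$ be the set of individuals who belong to no first-stage test with at most $m$ members. Then $|V|\ge n-mT_1=(1-o(1))n$. By the FKG inequality, an individual $i\in V$ is hidden with probability at least $1-p'$ times the product of the numbers $\pi_i$ over its tests. Jensen's inequality and~\eqref{eq:sb} give
$$\E|U|\ge(1-p')|V|\exp\Big(-\frac{T_1(G+\eta)}{p|V|}\Big)=n\,e^{-(tG+o(1))L}.$$
Comparing this with~\eqref{eq:Uup} yields $tG\ge1-o(1)$. Since $t$ is bounded, $G$ is bounded away from zero, and so $t\ge1/G-o(1)$.

\emph{Information.} Given $\cH$, each individual outside $\cH$ is light with probability $(1-h)p/(1-hp)\le p$. Hence $H(\cD\mid\cH)\ge(1-h)dL$. Let $Y^1$ and $Y^2$ be the outcomes of the two stages. By Fano's inequality and~\eqref{eq:sa},
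\begin{align*}
H(\cD\mid\cH)&\le H(Y^1\mid\cH)+H(Y^2\mid Y^1)+(1+nP_e)\ln2\\
&\le T_1(F+\eta)+\E T_2\cdot\ln q+(1+nP_e)\ln2.
\end{align*}
Thus $t'\ln q\ge1-h-tF-o(1)$, and
$$t+t'\ge t+\frac{(1-h-tF)^+}{\ln q}-o(1).$$
Because $0\le F\le\ln q$, the main term is a nondecreasing, $1$-Lipschitz function of $t$. Substituting $t\ge1/G-o(1)$ gives $t+t'\ge c(m,h)-o(1)$.
\end{IEEEproof}

\section{Optimal schemes: the vanishing error setting}\label{sec:upper}

The following example shows how the second stage can work at full rate.

\begin{example}\label{ex:digits}
Let $m\ge2$, and suppose that a set of individuals, tested with unit multiplicities, returns $1$. It contains one light individual and no heavy one. Number its members $0,1,2,\ldots$, and let the $j$th \emph{digit test} use, as the multiplicity of each member, the $j$th least significant base-$q$ digit of its number. The outcome is the $j$th digit of the light individual. Hence $r$ parallel tests reveal the number of that individual modulo $q^r$. This is the deep search of~\cite{ACDC} for one infection.
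\end{example}

Reading all the digits would waste the information in the first stage. We read only some of them and recover the rest jointly from the first-stage outcomes, in the manner of Slepian--Wolf binning~\cite{SW73}. As in~\cite{CGHL20}, we treat separately the false solutions that are close to the truth and those that are far from it.

In this section and in Section~\ref{sec:zero}, asymptotic notation refers to $p\to0$ and is uniform over all $n$ with $d\ge L^3$. An event is \emph{negligible} if its probability is $O(e^{-d/L})$, which is $o(p)$. We put $\delta=L^{-1/3}$ and call $(\cD,\cH)$ \emph{typical} if $|\cD|$ and $|\cH|$ are within $\delta d$ of $(1-h)d$ and $hd$, respectively. By the Chernoff bound, being atypical is negligible.

\subsection{The first-stage design}\label{sec:design}

Fix finitely many nonzero profiles $\lambda^k$ and constants $t_k>0$. Put
$$\bar F=\sum_kt_kF(\lambda^k),\qquad\bar G=\sum_kt_kG(\lambda^k),$$
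and assume that $\bar G>1$. For each $k$, the design has a group of $M_k=\lceil t_kdL\rceil$ tests. For each $k$ and $w$, every individual makes $\Delta_{k,w}=\lceil t_k\lambda^k_wL\rceil$ \emph{draws} of weight $w$. Such a draw picks a uniformly random test of group $k$ and adds $w$ samples of the individual to it. All draws are independent. This is a weighted version of the random designs of~\cite{MT11}. Each individual makes $\Delta=\sum_{k,w}\Delta_{k,w}=\Theta(L)$ draws, and $d\Delta_{k,w}/M_k=\lambda^k_w+o(1)$.

Let $y_j$ be the outcome of test $j$. For $A\subseteq\cD$, let $z_j^A$ be the outcome it would have if the members of $A$ were healthy. We describe the limiting law of this pair. For the profile $\lambda^k$ and $\alpha\in[0,1-h]$, let $Z$ equal $m$ with probability $1-e^{-h|\lambda^k|}$, and $\min(S_{1-h-\alpha},m)$ otherwise. Let $Y=\min(Z+S_\alpha,m)$, where $S_\alpha$ is independent of $Z$. Denote the law of $(Z,Y)$ by $P_{k,\alpha}$, and put $F_k(\alpha)=H(Y\mid Z)$.

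\begin{lemma}\label{lem:type}
Outside a negligible event, which is determined by the statuses and by the draws of the infected individuals, $(\cD,\cH)$ is typical and the following holds for all $A\subseteq\cD$ and all $k$. The empirical distribution of $(z_j^A,y_j)$ over group $k$ is within $o(1)$ of $P_{k,\alpha}$, where $\alpha=\min(|A|/d,1-h)$. In particular, a fraction $\pi(\lambda^k)+o(1)$ of the tests in group $k$ are saturated.
\end{lemma}
\begin{IEEEproof}
Fix typical $(\cD,\cH)$ and a set $A$. The numbers of draws of each weight that a test receives from $A$, from $\cD\setminus A$ and from $\cH$ are independent binomial variables, with bounded means and success probability $1/M_k=o(1)$. By Poisson approximation, the law of $(z^A_j,y_j)$ is within $o(1)$ of $P_{k,\alpha}$.

The number of tests in group $k$ with a given value of $(z_j^A,y_j)$ is a function of $O(dL)$ independent draws, and one draw changes it by at most $2$. By McDiarmid's bounded differences inequality~\cite{McD89}, it deviates from its mean by more than $\delta M_k$ with probability $\exp(-\Omega(\delta^2dL))=\exp(-\Omega(dL^{1/3}))$. There are at most $2^{2d}$ sets $A$, so a union bound completes the proof.
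\end{IEEEproof}

For a constant $\gamma>0$, call an individual \emph{exposed} if at least $\gamma\Delta$ of its draws land in unsaturated tests. Let $\cU$ be the set of individuals who are not exposed. This set is known after the first stage, and it contains $\cH$.

\begin{lemma}\label{lem:U}
If $\gamma$ is a sufficiently small constant, then $\E|\cU|=O(d)$.
\end{lemma}
\begin{IEEEproof}
The infected individuals contribute at most $d$, and the exceptional event of Lemma~\ref{lem:type} contributes $o(pn)$. Condition on statuses and on draws of the infected individuals outside that event, and consider a healthy individual. All its draws land in saturated tests with probability
$$\prod_{k,w}\big(\pi(\lambda^k)+o(1)\big)^{\Delta_{k,w}}=e^{-(\bar G+o(1))L}.$$
There are $\exp(O(\gamma\ln(1/\gamma))L)$ ways to exempt $\lfloor\gamma\Delta\rfloor$ of the draws, and the exemption raises the probability by a factor $\exp(O(\gamma)L)$. Since $\bar G>1$, for small $\gamma$ the individual lies in $\cU$ with probability at most $p$.
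\end{IEEEproof}

We fix such a $\gamma$ from now on.

\subsection{Close candidates}

A set $\cD'\subseteq[n]\setminus\cH$ is \emph{consistent} if $(\cD',\cH)$ produces the observed outcomes $y_j$. Call the design \emph{expanding} if, for every nonempty set $X$ of at most $\alpha_0d$ individuals, fewer than $\gamma\Delta|X|$ of the draws of $X$ share their test with another draw of $X$. Here $\alpha_0$ is a constant. The second part of the next lemma is the unique-neighbor argument from expander codes~\cite{SS96}.

\begin{lemma}\label{lem:close}
For a sufficiently small constant $\alpha_0>0$, the design is expanding with probability $1-O(p)$. For an expanding design, two consistent sets that agree on $\cU$ and whose symmetric difference has size at most $\alpha_0d$ are equal.
\end{lemma}
\begin{IEEEproof}
Let $|X|=s=\alpha d$ with $\alpha\le\alpha_0$, and reveal the $s\Delta$ draws of $X$ in order. Each one hits a previously drawn test with conditional probability at most $s\Delta/\min_kM_k\le C\alpha$, for a constant $C$. If $X$ violates the condition, this happens at least $\gamma\Delta s/2$ times. For small $\alpha_0$, the probability of that is at most
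$$2^{s\Delta}(C\alpha)^{\gamma\Delta s/2}\le\alpha^{\gamma\Delta s/4}.$$
There are at most $(e/(p\alpha))^s$ sets of size $s$. Since $\Delta=\Theta(L)$, we can choose $\alpha_0$ so that, for small $p$, both $\alpha_0^{\gamma\Delta/8}\le p^2$ and $\gamma\Delta/8\ge1$. The total failure probability is then at most $\sum_{s\ge1}(ep)^s=O(p)$.

Now let $X$ be the symmetric difference of the two consistent sets, and suppose that it is nonempty. Its members are exposed, so at least $\gamma\Delta|X|$ of its draws land in unsaturated tests. By expansion, one of these tests receives exactly one draw from $X$. The two sets then put different numbers of infected samples into this test. But both numbers equal the observed outcome, which is below $m$. This is a contradiction.
\end{IEEEproof}

\subsection{Distant candidates}

We exclude distant candidates by a union bound whose exponent is a conditional entropy, following the information-theoretic analysis of GT in~\cite{Mal78,AS12}. We first record a concavity property of the kind used in that literature.

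\begin{claim}\label{cl:concave}
If $h<1$, then $F_k(\alpha)\ge\frac{\alpha}{1-h}F(\lambda^k)$ for all $\alpha\in[0,1-h]$.
\end{claim}
\begin{IEEEproof}
Write $S_{1-h}$ as a sum of independent copies $X_1,\ldots,X_N$ of $S_{(1-h)/N}$, and let $E$ indicate the presence of a heavy member. The outcome $Y$ is a function of $E$ and the $X_i$. Put $b_i=I(X_i;Y\mid X_{i+1},\ldots,X_N,E)$. By independence and symmetry,
$$b_i=I(X_i;Y,X_{i+1},\ldots,X_N,E)\ge I(X_i;Y,X_{i+2},\ldots,X_N,E)=b_{i+1}.$$
By the chain rule, $b_1+\cdots+b_j=H(Y\mid X_{j+1},\ldots,X_N,E)=F_k(j(1-h)/N)$. For $j=N$ this equals $F(\lambda^k)$. As the $b_i$ are nonincreasing, the claim holds when $\alpha/(1-h)$ is rational. It extends to all $\alpha$ by continuity.
\end{IEEEproof}

\begin{lemma}\label{lem:far}
Let $h<1$, and let $\sigma\in[0,1]$ be a constant with $\sigma(1-h)<\bar F$. To every typical $(\cD,\cH)$ assign, independently of the design, a family $\cF$ of subsets of $[n]\setminus\cH$. Suppose that, uniformly,
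\begin{itemize}
\item every $\cD'\in\cF$ has $|\cD'|=|\cD|+o(d)$, and
\item for every $A\subseteq\cD$, at most $\exp(\sigma|A|L+o(dL))$ sets $\cD'\in\cF$ have $\cD\setminus\cD'=A$.
\end{itemize}
Then, outside a negligible event, every consistent $\cD'\in\cF$ satisfies $|\cD\triangle\cD'|\le\alpha_0d/2$.
\end{lemma}
\begin{IEEEproof}
Condition on statuses and on draws of the infected individuals for which the conclusion of Lemma~\ref{lem:type} holds. Take $\cD'\in\cF$ with $|\cD\triangle\cD'|>\alpha_0d/2$. Put $A=\cD\setminus\cD'$, $B=\cD'\setminus\cD$ and $\alpha=\min(|A|/d,1-h)$. Both $|A|/d$ and $|B|/d$ equal $\alpha+o(1)$, so $\alpha\ge\alpha_0/5$. The members of $B$ are healthy, and their draws are still random.

Consider a modified experiment in which each member of $B$ makes an independent $\Poi(\Delta_{k,w})$ number of draws for each pair $(k,w)$. Conditioning all these numbers to equal their means recovers the design. Since $\Pr[\Poi(j)=j]\ge1/(e\sqrt j)$ for integers $j\ge1$, the probability of any event under the design is at most $\exp(O(d\ln L))=e^{o(dL)}$ times its probability in the modified experiment.

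In the modified experiment, the contributions of $B$ to different tests are independent. A test of group $k$ receives a Poisson number of draws of weight $w$, with mean $\alpha\lambda^k_w+o(1)$. The set $\cD'$ is consistent only if, for every $j$, adding the contribution of $B$ to $z_j^A$ and truncating at $m$ gives $y_j$. Let $W_k(y|z)=\Pr[\min(z+S_\alpha,m)=y]$ for the profile $\lambda^k$. For any fixed $\xi>0$ and small $p$, the probability of consistency is at most $\prod_k\prod_{j\in\text{group }k}(W_k(y_j|z_j^A)+\xi)$. By Lemma~\ref{lem:type} and the inequality $W\ln(W+\xi)\le W\ln W+\xi$, the logarithm of this product is
$$\sum_kM_k\Big(\sum_{z,y}P_{k,\alpha}(z,y)\ln\big(W_k(y|z)+\xi\big)+o(1)\Big)\le\sum_kM_k\big(-F_k(\alpha)+q\xi+o(1)\big).$$
Since $\xi$ is arbitrary, Claim~\ref{cl:concave} shows that, under the design, $\cD'$ is consistent with probability at most $\exp(-(\alpha\bar F/(1-h)-o(1))dL)$. Summing over $A$ and $\cD'$ bounds the conditional failure probability by
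$$2^{2d}\exp\Big(-\Big(\frac{\alpha_0}5\Big(\frac{\bar F}{1-h}-\sigma\Big)-o(1)\Big)dL\Big)=e^{-\Omega(dL)}.$$
\end{IEEEproof}

\subsection{The two-stage scheme}

Let $(F,G)$ attain the minimum in~\eqref{eq:c}. After dropping the zero profile, we can write it as $\sum_k\theta_k(F(\lambda^k),G(\lambda^k))$ with $\theta_k>0$ and $\sum_k\theta_k\le1$. Fix $\eps>0$ and put $t_k=(1+\eps)\theta_k/G$. Then
$$\sum_kt_k\le\frac{1+\eps}G,\qquad\bar G=1+\eps,\qquad\bar F=(1+\eps)\frac FG.$$
For $m\ge2$ and $h<1$ we use Algorithm~\ref{alg:main}, with
$$\sigma=\min\Big(1,\frac F{(1-h)G}\Big),\qquad r=\Big\lceil\frac{(1-\sigma)L}{\ln q}\Big\rceil.$$
In this case $F>0$, and so $\sigma(1-h)<\bar F$.

\begin{algorithm}[ht]
\caption{Two-stage SQGT scheme}\label{alg:main}
\begin{enumerate}
\item \textbf{Stage 1:} Run the design of Section~\ref{sec:design}. Also partition $[n]$ into cells of size $\lceil\delta/p\rceil$, one of them possibly smaller, and test each cell with unit multiplicities. A cell with outcome $1$ is called \emph{single}.
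\item \textbf{Stage 2:} Test each member of $\cU$ individually, with multiplicity one. This reveals $\cH$ and $\cD\cap\cU$. In each single cell, run the first $r$ digit tests of Example~\ref{ex:digits}.
\item \textbf{Decode:} Find a set $\cD'\subseteq[n]\setminus\cH$ of size at most $(1-h+\delta)d$ such that $(\cD',\cH)$ reproduces the outcomes of both stages. Output $\cD'\cup\cH$, or an arbitrary set if there is none.
\end{enumerate}
\end{algorithm}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:main}]
If $m=1$ or $h=1$, every infected individual lies in $\cU$. It then suffices to run the design and to test $\cU$ individually. By Lemma~\ref{lem:U}, some realization of the design has expected cost at most $((1+\eps)/G+o(1))dL$, and $1/G\le c(m,h)$.

Now let $m\ge2$ and $h<1$. There are at most $d/\delta+1=o(dL)$ cells, and the expected number of single cells is at most $(1-h)d$. Apart from the tests on $\cU$, the expected cost is therefore at most
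\begin{equation}\label{eq:cost}
\Big(\frac{1+\eps}G+\frac{(1-h)(1-\sigma)}{\ln q}+o(1)\Big)dL=\Big(c(m,h)+\frac\eps G+o(1)\Big)dL.
\end{equation}

The number of single cells is a sum of independent indicators, with mean at least $(1-\delta)(1-h)d$. Outside a negligible event, it is at least $(1-h-2\delta)d$ and $(\cD,\cH)$ is typical. In that case $\cD$ itself meets the requirements of the decoder, and we define $\cF$ as follows. It consists of all $\cD'\subseteq[n]\setminus\cH$ of size at most $(1-h+\delta)d$ that have exactly one member in each single cell, whose number agrees modulo $q^r$ with that of the light individual there. In all other cases let $\cF$ be empty.

We check the hypotheses of Lemma~\ref{lem:far}. The family does not depend on the design. The set $\cD$ and every $\cD'\in\cF$ have at most $3\delta d$ members outside the single cells, so $|\cD'|=|\cD|+o(d)$. Given $A=\cD\setminus\cD'$, the set $\cD'\setminus\cD$ consists of one individual in each single cell that meets $A$, and of at most $3\delta d$ other individuals. In each of these cells there are at most $1+e^Lq^{-r}\le2e^{\sigma L}$ choices. The other individuals can be chosen in at most $(en/(3\delta d))^{3\delta d}=e^{o(dL)}$ ways. So the lemma applies.

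Outside a negligible event, the set found by the decoder belongs to $\cF$, is consistent, and agrees with $\cD$ on $\cU$. By Lemma~\ref{lem:far}, outside a further negligible event, it differs from $\cD$ in at most $\alpha_0d/2$ individuals. If the design is expanding, it then equals $\cD$ by Lemma~\ref{lem:close}.

It remains to fix the design. By Lemmas~\ref{lem:U} and~\ref{lem:close} and two applications of Markov's inequality, some realization is expanding, has $\E|\cU|=O(d)$, and errs with probability $O(e^{-pn/L})$. For each sufficiently small fixed $p$, this tends to zero as $n\to\infty$. The expected cost is given by~\eqref{eq:cost}, and $\eps$ is arbitrary.
\end{IEEEproof}

\section{The value of additional levels}\label{sec:eval}

\subsection{Equal viral loads}

For $h=0$, the objective in~\eqref{eq:c} equals
\begin{equation}\label{eq:obj}
\max\Big\{\frac1G,\ \frac1{\ln q}+\frac{\ln q-F}{G\ln q}\Big\}.
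\end{equation}
The entropy bound is thus attained only if the first stage has uniformly distributed outcomes and exposure at least $\ln q$. Binary tests can meet the first requirement but not the second, and tests with four or more outcomes cannot meet the first. Let
$$g=\max_{0<u<1}u(u-1-\ln u)=0.1619\ldots$$

\begin{theorem}\label{th:levels}
We have $c(1,0)=1/\ln^22$, $c(2,0)=1/\ln3$, and $c(m,0)>1/\ln(m+1)$ for every $m\ge3$. As $m\to\infty$,
$$c(m,0)=\frac1{\ln(m+1)}+\frac{1+o(1)}{2g\,m^2}.$$
\end{theorem}

We need one estimate. In this section, asymptotic notation refers to $m\to\infty$.

\begin{claim}\label{cl:G}
Let $h=0$. Then $G^*=\max_\lambda G(\lambda)$ equals $(g+o(1))m^2$. The profile $(u^*m,0,\ldots,0)$, where $u^*$ attains $g$, has exposure $(g+o(1))m^2$. If $|\lambda|\ge m$, then $G(\lambda)=O(m)$.
\end{claim}
\begin{IEEEproof}
Put $x=|\lambda|$. By~\eqref{eq:pi}, $G(\lambda)\le-x\ln\Pr[\Poi(x)\ge m]$, with equality for $\lambda=(x,0,\ldots,0)$. For $x=um$ with $0<u<1$, Stirling's formula and the Chernoff bound give
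$$\frac{e^{-m(u-1-\ln u)}}{e\sqrt m}\le\Pr[\Poi(x)\ge m]\le e^{-m(u-1-\ln u)}.$$
For $x\ge m$ this probability is at least $1/2$, and for $x\ge2m$ it is at least $1-e^{-x/8}$. All three statements follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:levels}]
For $m=1$ and $v=e^{-\lambda_1}$, we have $G=\ln v\cdot\ln(1-v)$. The maximum is $\ln^22$, at $v=1/2$, where $F=\ln2\ge G$. This gives $c(1,0)$.

For $m=2$, the profile $(1,\ln3-1)$ makes each outcome have probability $1/3$. It has $F=\ln3$ and $G=\ln^23>\ln3$. By~\eqref{eq:obj}, $c(2,0)=1/\ln3$.

Let $m\ge3$, and suppose that $c(m,0)=1/\ln q$. The minimizer then has $F=\ln q$, so some profile makes $\min(S_1,m)$ uniform. For this profile $|\lambda|=\ln q$, and the generating function of $S_1$ gives the congruence of formal power series
$$\exp\Big(\sum_w\lambda_wz^w\Big)\equiv\frac1{1-z}\pmod{z^m}.$$
Taking logarithms shows that $\lambda_w=1/w$ for $w<m$. Hence $\sum_{w<m}1/w\le\ln(m+1)$. This is false for $m=3$, since $3/2>\ln4$. It is false for all larger $m$ by induction, since $1/m>\ln\frac{m+2}{m+1}$.

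We turn to large $m$. Under the profile of Claim~\ref{cl:G}, every outcome has probability $O(m^{-1/2})$, so $F\ge\frac12\ln m-O(1)$. Substituting this into~\eqref{eq:obj} gives the upper bound. For the lower bound, it suffices to prove that, uniformly over all nonzero profiles,
\begin{equation}\label{eq:trade}
\ln q-F(\lambda)\ge\Big(\frac12-o(1)\Big)\frac{G(\lambda)}{g\,m^2}\ln q.
\end{equation}
This inequality is affine in $(F,G)$ and holds at $(0,0)$, so it extends to $\cK$.

Write $\pi=\pi(\lambda)$, and write $S_1$ as a sum of independent copies $X_1,\ldots,X_N$ of $S_{1/N}$. Then $\Pr[X_1\ge m/N]^N\le\pi$. The sum $S'=\sum_i\min(X_i,m/N)$ has variance at most $m^2/(4N)$, and it differs from $S_1$ with probability at most $N\pi^{1/N}$. By Chebyshev's inequality, for every $a>0$ there is a set of at most $2a+1$ outcomes whose probability is at least
\begin{equation}\label{eq:conc}
1-N\pi^{1/N}-\frac{m^2}{4Na^2}.
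\end{equation}

First suppose that $\ln(1/\pi)\ge m/\ln^2m$. Take $N=\lfloor m/\ln^4m\rfloor$ and $a=\sqrt m\,\ln^3m$. Then~\eqref{eq:conc} is $1-o(1)$, and so $F(\lambda)\le(\frac12+o(1))\ln q$. Together with Claim~\ref{cl:G}, this proves~\eqref{eq:trade}.

Now suppose that $\ln(1/\pi)<m/\ln^2m$. Considering $|\lambda|<m$ and $|\lambda|\ge m$ separately, we get $G(\lambda)=O(m^2/\ln^2m)$. The right side of~\eqref{eq:trade} is then $o(1)$. Take $N=16$ and $a=m/4$. If $\pi\le128^{-16}$, then~\eqref{eq:conc} shows that at most $m/2+1$ outcomes carry probability at least $5/8$. Otherwise the single outcome $m$ has probability above $128^{-16}$. In both cases, for large $m$, the total variation distance from the uniform distribution is bounded below by a positive constant. By Pinsker's inequality, so is $\ln q-F(\lambda)$. This proves~\eqref{eq:trade}.
\end{IEEEproof}

\subsection{Variable viral loads}

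\begin{theorem}\label{th:heavy}
Let $0<h\le1$. Then $c(m,h)\ge h/\ln^22$ for every $m$, and $c(m,h)\to h/\ln^22$ as $m\to\infty$.
\end{theorem}
\begin{IEEEproof}
With $v=e^{-h|\lambda|}$ we have $\pi(\lambda)\ge1-v$, and so $G(\lambda)\le h^{-1}\ln v\cdot\ln(1-v)\le h^{-1}\ln^22$. The objective in~\eqref{eq:c} is at least $1/G$, which gives the lower bound. For the profile $(h^{-1}\ln2,0,\ldots,0)$ we have $\pi\to1/2$ and $G\to h^{-1}\ln^22$. The second term of the objective is at most $1/\ln q\to0$.
\end{IEEEproof}

In the limit of many levels, the whole population therefore costs as much as binary two-stage testing for the heavy hitters alone.

\begin{example}
The fraction of heavy hitters is estimated in~\cite{ACDC} as $h=0.16$. For $m=2$, the profile $(1,0)$ has $G=1.129\ldots$ and $F=0.899\ldots$, which gives $c(2,0.16)<0.926$. With three outcomes, these heavy hitters raise the optimal constant by less than $2\%$ over $1/\ln3=0.910\ldots$ On the other hand, $c(m,0.16)>0.333$ for every $m$, while $c(m,0)\to0$.
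\end{example}

\section{Optimal schemes: the zero-error setting}\label{sec:zero}

The decoder of Algorithm~\ref{alg:main} assumes that the number of infections is close to its mean. A zero-error scheme cannot assume this. Without heavy hitters, however, the number can usually be certified with a lower-order number of tests.

\begin{theorem}\label{th:zero}
Let $h=0$.
\begin{enumerate}
\item For $m=2$, we have $R_0(p)=(1+o(1))\,p\log_3(1/p)$ as $p\to0$. If all multiplicities must be $0$ or $1$, then $(0.913+o(1))\,p\ln(1/p)$ expected tests per individual suffice.
\item For every $m\ge2$, with $G^*$ as in Claim~\ref{cl:G},
$$c(m,0)\le\liminf_{p\to0}\frac{R_0(p)}{p\ln(1/p)}\le\limsup_{p\to0}\frac{R_0(p)}{p\ln(1/p)}\le\frac1{\ln q}+\frac1{G^*}.$$
As $m\to\infty$, the excess over $1/\ln q$ thus lies between $(1+o(1))/(2gm^2)$ and $(1+o(1))/(gm^2)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
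The lower bounds follow from $R_0\ge R$ and Theorems~\ref{th:main} and~\ref{th:levels}. For the upper bounds, split the population into blocks of $\lceil L^3/p\rceil$ individuals and test the remainder individually. We describe the scheme for one block, so that now $d=L^3+O(p)$. It is random, but every realization has zero error. It is therefore enough to bound the cost averaged over the realizations.

\emph{Stage 1.} Run the design of Section~\ref{sec:design} with one profile $\lambda$ and one constant $t$ such that $tG(\lambda)>1$. In addition, split the block into $O(d)$ parts of size at most $1/p$, and let $b=\lceil L^{1/3}\rceil$. Partition each part $b$ times into $b$ cells, assigning the individuals independently and uniformly, and test every cell with unit multiplicities. This adds $O(db^2)=o(dL)$ tests.

Call a partition \emph{perfect} if all its cells return $0$ or $1$. Call the block \emph{counted} if every part has a perfect partition. Since $m\ge2$, the outcomes of a counted block determine $|\cD|$. A part contains more than $\sqrt b$ infected individuals with probability at most $1/\lfloor\sqrt b\rfloor!$. Otherwise, each of its partitions is perfect with probability at least $1/2$. So the block fails to be counted with probability
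$$O(d)\cdot\big(1/\lfloor\sqrt b\rfloor!+2^{-b}\big)=o(L^{-9}).$$

\emph{A fallback for Stage 2.} The following procedure is always correct. Test $\cU$ individually. Every exposed infected individual belongs to an unsaturated test of the design, so there are at most $K=m\lceil tdL\rceil=O(L^4)$ of them. Find them with a nonadaptive binary design that identifies up to $K$ infections in the block using $O(K^2L)=O(L^9)$ tests~\cite{PR11}. If the fallback is used with probability $o(L^{-9})$, then by Lemma~\ref{lem:U} it adds $O(d)$ to the expected cost.

\emph{Proof of 2).} Let $\lambda$ attain $G^*$, and let $t=(1+\eps)/G^*$. If the block is counted, choose a perfect partition of each part, and run $\lceil L/\ln q\rceil$ digit tests in each of its cells with outcome $1$. These tests identify every infected individual. If the block is not counted, use the fallback. The expected cost is at most $(t+1/\ln q+o(1))dL$.

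\emph{Proof of 1).} Suppose also that $tF(\lambda)>1$. After Stage 1, list all subsets of the block that reproduce all the outcomes. If no two of them agree on $\cU$, test $\cU$ individually, which identifies $\cD$ with certainty. Otherwise use the fallback.

Apply Lemma~\ref{lem:far} with $\sigma=1$ to the family of all sets of size $|\cD|$. Its hypotheses hold because a block has at most $e^{aL+d}$ subsets of size $a$. If the block is counted, every listed set belongs to this family. Outside a negligible event, every listed set then differs from $\cD$ in at most $\alpha_0d/2$ individuals, so any two of them differ in at most $\alpha_0d$. If the design is also expanding, Lemma~\ref{lem:close} shows that no two of them agree on $\cU$. The fallback is thus used with probability $o(L^{-9})$, and the expected cost is $(t+o(1))dL$.

For $\lambda=(1,\ln3-1)$ we have $G>F=\ln3$, so every $t>1/\ln3$ is admissible. This proves the first statement.

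For multiplicities $0$ and $1$, take $\lambda=(1.15,0)$, for which $F>1.096$ and $G>1.31$, and take $t=0.913$. Condition each individual on making its draws into distinct tests. This event has probability $1-O(L^{-2})\ge1/2$. The individuals remain independent, and the probability of an event that concerns the draws of $j$ individuals grows by a factor of at most $2^j$. The factors are $2^{O(d)}$ in Lemmas~\ref{lem:type} and~\ref{lem:far}, $2$ in Lemma~\ref{lem:U}, and $2^s$ in Lemma~\ref{lem:close}, so all four conclusions still hold. The remaining tests of the scheme already use unit multiplicities.
\end{IEEEproof}

\begin{remark}
The probabilistic schemes of~\cite{ACDC} also allow three outcomes that stand for $0$, for $1$ to $\tau$, and for more than $\tau$ infected samples. Multiplying all multiplicities by $\tau$, as is done there for equidistant thresholds, reproduces our test with $m=2$. The entropy bound is unchanged. Hence, with multiplicities and without heavy hitters, the optimal zero-error two-stage cost per individual is $(1+o(1))\,p\log_3(1/p)$ for every $\tau$.
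\end{remark}

\section{Conclusions}\label{sec:concl}

We determined the leading constant of noiseless two-stage SQGT with vanishing error at low prevalence, for every saturation level and every fraction of heavy hitters. The constant is set by a tradeoff in the first stage between gathering information and keeping individuals out of saturated pools. Without heavy hitters, this tradeoff has no cost exactly when the tests have three outcomes.

Several problems remain open.
\begin{itemize}
\item \textit{Zero error with more than three outcomes:} For large $m$, Theorem~\ref{th:zero} determines the excess over the entropy bound up to a factor of two. We do not know whether $R_0(p)$ and $R(p)$ have the same leading constant for $m\ge3$.
\item \textit{Noise and nonuniform thresholds:} Lemma~\ref{lem:close} uses the fact that an unsaturated test reports an exact count. This fails for general quantizers and under the birth-death noise of~\cite{ACDC}.
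\item \textit{Practical schemes:} Explicit designs with fast decoders, and sharp bounds at a fixed prevalence, would show how much of the asymptotic saving is available in a laboratory.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Dor43} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, 1943.
\bibitem{AJS19} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, 2019.
\bibitem{Ald19} M.~Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{EM14} A.~Emad and O.~Milenkovic, ``Semiquantitative group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{ACDC} R.~Gabrys, S.~Pattabiraman, V.~Rana, J.~Ribeiro, M.~Cheraghchi, V.~Guruswami, and O.~Milenkovic, ``AC-DC: Amplification curve diagnostics for Covid-19 group testing,'' arXiv:2011.05223, 2020.
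\bibitem{MT11} M.~M\'ezard and C.~Toninelli, ``Group testing with random pools: Optimal two-stage algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{BL02} T.~Berger and V.~I. Levenshtein, ``Asymptotic efficiency of two-stage disjunctive testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{Ald20} M.~Aldridge, ``Conservative two-stage group testing in the linear regime,'' arXiv:2005.06617, 2020.
\bibitem{Sca19} J.~Scarlett, ``Noisy adaptive group testing: Bounds and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Nam23} A.~Nambiar, C.~Pan, V.~Rana, M.~Cheraghchi, J.~Ribeiro, S.~Maslov, and O.~Milenkovic, ``Semi-quantitative group testing for efficient and accurate qPCR screening of pathogens with a wide range of loads,'' arXiv:2307.16352, 2023.
\bibitem{CGM21} M.~Cheraghchi, R.~Gabrys, and O.~Milenkovic, ``Semiquantitative group testing in at most two rounds,'' arXiv:2102.04519, 2021.
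\bibitem{HMR26} R.~van der Hofstad, N.~M\"uller, and C.~Riddlesden, ``An information-theoretic analysis of threshold group testing,'' arXiv:2606.11353, 2026.
\bibitem{FKG71} C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre, ``Correlation inequalities on some partially ordered sets,'' \emph{Commun. Math. Phys.}, vol.~22, 1971.
\bibitem{SW73} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{CGHL20} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Information-theoretic and algorithmic thresholds for group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{McD89} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.
\bibitem{SS96} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
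\bibitem{Mal78} M.~B. Malyutov, ``The separating property of random matrices,'' \emph{Math. Notes}, vol.~23, 1978.
\bibitem{AS12} G.~K. Atia and V.~Saligrama, ``Boolean compressed sensing and noisy group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{PR11} E.~Porat and A.~Rothschild, ``Explicit nonadaptive combinatorial group testing schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\end{thebibliography}

\end{document}
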